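\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\def\reals{\mathbb{R}}
\def\B{{\cal B}}
\def\F{{\cal F}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rk}{rk}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{Local integrability and conjugates of nonconvex integral functionals on continuous functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We extend Rockafellar's formula for the conjugate of an integral functional on continuous functions, and Perkki\"o's characterization of its validity, to integrands that need be neither convex nor lower semicontinuous. Only the closure of the domain has to be convex. The characterization turns out to be a local integrability condition on the integrand. For convex integrands on $\reals^d$ that violate it, we compute the conjugate from the integrand in $d$ steps and show that this number is optimal.
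\end{abstract}

\section{Introduction}

Throughout, $T$ is a locally compact Hausdorff space, $\mu$ is a $\sigma$-finite measure on the Borel sets $\B(T)$ that is inner regular with respect to compact sets, and $X$ is a separable real Banach space with norm $|\cdot|$. We write $C$ for the continuous functions $y:T\to X$ vanishing at infinity and $\|y\|$ for the supremum norm. The dual of $C$ is the space $M$ of regular $X^*$-valued Borel measures of finite variation, the pairing being $\langle y,\theta\rangle=\int y\,d\theta$; see \cite{din67}.

By an {\em integrand} we mean any $\B(T)\otimes\B(X)$-measurable function $h:T\times X\to\reals\cup\{+\infty\}$. We put
\[
I_h(y):=\int h_t(y_t)\,d\mu_t,\qquad D_t:=\cl\dom h_t,
\]
where $\dom g:=\{g<+\infty\}$. For a set-valued mapping $S$ from $T$ to $X$, the set $C(S)$ consists of those $y\in C$ with $y_t\in S_t$ for all $t$. The indicator $\delta_A$ of a set $A$ is $0$ on $A$ and $+\infty$ elsewhere. Our subject is the formula
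\begin{equation}\label{eq:roc}
(I_h+\delta_{C(D)})^*=J_{h^*},
\end{equation}
where $J_{h^*}$ integrates $h^*$ against the absolutely continuous part of a measure and the recession function of $h^*$ against the singular part.

Sufficient conditions for such formulas go back to Rockafellar \cite{roc71}; see also \cite{bv88,per14}. Perkki\"o \cite[Theorem~5]{per17} considered convex normal integrands on $X=\reals^d$, with $T$ $\sigma$-compact and $\mu$ strictly positive. He proved that, when $I_h+\delta_{C(D)}$ and $J_{h^*}$ are proper, \eqref{eq:roc} is equivalent to
\begin{equation}\label{eq:per}
D\text{ is inner semicontinuous and } C(D)=\cl(\dom I_h\cap C(D)).
\end{equation}
The density condition in \eqref{eq:per} and its variants are also hypotheses in the stochastic theory \cite{pp15,pt18}.

We improve this theorem in three ways. First, convexity and lower semicontinuity of $h$ are not needed. If the sets $D_t$ are convex, then \eqref{eq:per} implies \eqref{eq:roc} for every integrand, and the converse holds as soon as $\cl(\dom I_h\cap C(D))$ is convex. This is true for all $T$, $\mu$ and $X$ as above. Second, \eqref{eq:per} can be read off from $h$. For convex-valued $D$, it says that, for every open ball $B$, the function
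\[
t\mapsto\inf_{x\in B}\max\{h_t(x),0\}
\]
has an open domain and is locally integrable there. In contrast, to check \eqref{eq:per} or its local form in \cite[Theorem~7]{per17}, one has to produce continuous functions with a finite integral. Third, for convex integrands on $\reals^d$, we compute the conjugate from $h$ also when \eqref{eq:per} fails.

For convex integrands on $\reals^d$ and metrizable $T$, Bouchitt\'e and Valadier \cite{bv88} (see also \cite{bv89}) already represent the conjugate without assuming \eqref{eq:per}. Their representation is in terms of the values taken by the functions in the domain of the functional. We extend it to nonconvex integrands and, in the convex case, determine those values from $h$. Interchange rules for nonconvex integrands over sets that are stable under continuous partitions of unity are given in \cite{ahm03}. Our domains need not have this stability.

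Section~\ref{sec:sel} proves a selection theorem of Michael type with an integrability constraint. The main theorem is derived from it in Section~\ref{sec:main}. Section~\ref{sec:dom} computes the closure of the domain in finite dimensions.

\section{Local integrability and continuous selections}\label{sec:sel}

Unless stated otherwise, measurability on $T$ refers to the $\mu$-completion $\F$ of $\B(T)$. An integral is $+\infty$ if the positive part is not integrable, and a sum is $+\infty$ if one of its terms is. We write $h^+:=\max\{h,0\}$ and $h(w)$ for $t\mapsto h_t(w_t)$, and we fix a strictly positive Borel function $\rho\in L^1:=L^1(\mu)$. Every set in $\F$ is the union of a $\sigma$-compact set and a null set. Hence the finite measure $m\mu$ is regular for every nonnegative $m\in L^1$.

A mapping $S$ is {\em inner semicontinuous} (isc) if $S^{-1}(B):=\{t\mid S_t\cap B\neq\emptyset\}$ is open for each open $B\subseteq X$. We rely on three classical theorems.
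\begin{itemize}
\item {\em Lusin's theorem} \cite[Theorem~7.1.13]{bog07}. Let $\nu$ be a finite regular Borel measure on $T$ and let $A\subseteq T$ and $w:T\to X$ be $\nu$-measurable. Then there are compact sets $K\subseteq A$, with $\nu(A\setminus K)$ arbitrarily small, such that $w|_K$ is continuous.
\item {\em Michael's theorem} \cite[Theorem~3.2$''$ and Proposition~1.4]{mic56}. Let $T$ be compact and let $S$ be isc with nonempty closed convex values. Then a continuous selection of $S$ on a closed, possibly empty, subset of $T$ extends to an element of $C(S)$.
\item {\em The measurable selection theorem} \cite[Theorems~III.22 and~III.23]{cv77}. Let $(T,{\cal G},\nu)$ be complete and $\sigma$-finite and let $G\in{\cal G}\otimes\B(X)$. Then the projection of $G$ to $T$ belongs to $\cal G$, and on it there is a $\cal G$-measurable function whose graph lies in $G$.
\end{itemize}

The following definition adds an integrability requirement to the inner limit of a mapping.

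\begin{definition}
An {\em $h$-selection} of $S$ on $O\in\F$ is a measurable $w:O\to X$ such that $w_t\in S_t$ for {\em every} $t\in O$ and $\int_Oh^+(w)\,d\mu<\infty$. If $O$ is not mentioned, then $O=T$. The {\em derived mapping} $S'$ is defined as follows: $x\in S'_t$ if, for each $\epsilon>0$, there is an $h$-selection $w$ of $S$ on an open neighborhood of $t$ with $|w-x|<\epsilon$. We call $S$ {\em $h$-isc} if $S_t\subseteq S'_t$ for all $t$.
\end{definition}

The $h$-selections of $S$ that belong to $C$ form the set
\[
C_h(S):=\dom I_h\cap C(S).
\]
Each of them is a selection of $S'$. The set $S'_t$ is closed, is contained in $\cl S_t$ and increases with $S$. An $h$-isc mapping is isc. The next lemma expresses $S'$ without reference to selections.

\begin{lemma}\label{lem:der}
The graph of $S'$ belongs to $\B(T)\otimes\B(X)$. If $\gph S\in\F\otimes\B(X)$, then $x\in S'_t$ if and only if, for each open ball $B\ni x$, there is an open neighborhood $O\subseteq S^{-1}(B)$ of $t$ such that
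\[
\int_O\ \inf_{S_s\cap B}h_s^+\,d\mu_s<\infty.
\]
\end{lemma}

\begin{proof}
Let $U_B$ be the union of the open sets on which $S\cap B$ has an $h$-selection. Then $x\in S'_t$ if and only if $t\in U_B$ for each open ball $B\ni x$. Thus
\[
\gph S'=\bigcap_B\,[(U_B\times X)\cup(T\times B^c)],
\]
where $B$ runs through a countable base of open balls. This gives the first claim.

In the second claim, $g_s:=\inf_{S_s\cap B}h^+_s$ is measurable by the measurable selection theorem, and necessity is clear. For sufficiency, the same theorem gives a measurable selection $w$ of $S\cap B$ on $O$ with $h^+(w)\le g+\rho$.
\end{proof}

Without convexity, $h$ may be infinite at convex combinations of $h$-selections. The next lemma says that such combinations can still be approximated, with an integrable bound that does not depend on the weights.

\begin{lemma}\label{lem:seg}
Let $T$ be compact, let $S$ be convex-valued and $h$-isc, and let $y,z\in C(S)$ and $\epsilon>0$. There is a nonnegative $m\in L^1$ such that, for every continuous $\alpha:T\to[0,1]$, some $h$-selection $w$ of $S$ satisfies
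\[
|w-((1-\alpha)y+\alpha z)|<\epsilon\quad\text{and}\quad h^+(w)\le m.
\]
\end{lemma}

\begin{proof}
Take an integer $N>2\|z-y\|/\epsilon$ and put $y^k:=y+\frac kN(z-y)\in C(S)$ for $k=0,\dots,N$. Since $y^k$ is continuous and $y^k_t\in S'_t$, each $t$ has an open neighborhood on which $S$ has an $h$-selection within $\epsilon/2$ of $y^k$. Passing to a finite subcover and making it disjoint, we get an $h$-selection $w^k$ on $T$ with $|w^k-y^k|\le\epsilon/2$. Now take $m:=\sum_kh^+(w^k)$ and $w_t:=w_t^{\lfloor N\alpha_t\rfloor}$.
\end{proof}

The following lemma is the key step. Lusin's theorem, Michael's theorem and a cut-off function were combined in a similar way in \cite[Theorem~6]{roc71} and in \cite{per14,per17}. There the combination is used once, and convexity controls the integral over the transition region. Here we repeat it on finer and finer scales until only a null set remains.

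\begin{lemma}\label{lem:key}
Let $T$ be compact and let $S$ be closed convex-valued and $h$-isc. Let $y\in C(S)$, let $K\subseteq T$ be compact, possibly empty, and let $w$ be an $h$-selection of $S$ with $w=y$ on $K$ and $|w-y|<r$ on $T$. For every $\eta>0$, there is $u\in C_h(S)$ such that $u=y$ on $K$, $\|u-y\|\le 2r$ and
\[
\int_{K^c}h^+(u)\,d\mu\le\int_{K^c}h^+(w)\,d\mu+\eta.
\]
\end{lemma}

\begin{proof}
Put $r_n:=2^{-n}r$ and $(y^0,w^0,K_0):=(y,w,K)$. We construct $y^n\in C(S)$, $h$-selections $w^n$ of $S$ and increasing compact sets $K_n$ such that
\begin{equation}\label{eq:ind}
w^n=y^n\text{ on }K_n,\qquad |w^n-y^n|<r_n\text{ on }T.
\end{equation}

Suppose that these are given for some $n$. By Lemma~\ref{lem:seg}, there is an $h$-selection $v$ of $S$ with $|v-y^n|<r_{n+1}$. By Lusin's theorem, there is a compact $L\subseteq K_n^c$ such that $w^n|_L$ is continuous and $K_{n+1}:=K_n\cup L$ satisfies
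\begin{equation}\label{eq:small}
\int_{K_{n+1}^c}(h^+(v)+\rho)\,d\mu\le2^{-n-2}\eta.
\end{equation}
The restriction of $w^n$ to $K_{n+1}$ is continuous, so Michael's theorem extends it to some $z\in C(S)$. Let $m$ be given by Lemma~\ref{lem:seg} for $y^n$, $z$ and $\epsilon=r_{n+1}$. By \eqref{eq:ind} and the regularity of $m\mu$, there is an open $U\supseteq K_{n+1}$ with
\[
|z-y^n|<r_n\text{ on }U,\qquad\int_{U\setminus K_{n+1}}m\,d\mu\le2^{-n-2}\eta.
\]
Choose a continuous $\alpha:T\to[0,1]$ that equals $1$ on $K_{n+1}$ and $0$ off $U$, and let $\tilde w$ be the corresponding $h$-selection from Lemma~\ref{lem:seg}. Define
\[
y^{n+1}:=(1-\alpha)y^n+\alpha z,\qquad
w^{n+1}:=\begin{cases}
w^n&\text{on }K_{n+1},\\
\tilde w&\text{on }U\setminus K_{n+1},\\
v&\text{on }U^c.
\end{cases}
\]
Then \eqref{eq:ind} holds for $n+1$, and
\begin{equation}\label{eq:step}
\|y^{n+1}-y^n\|\le r_n,\qquad\int_{K_{n+1}^c}h^+(w^{n+1})\,d\mu\le2^{-n-1}\eta.
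\end{equation}

By \eqref{eq:step} and the closedness of the values of $S$, the $y^n$ converge to some $u\in C(S)$ with $\|u-y\|\le2r$. On $K_{n+1}$ we have $y^k=w^k=w^n$ for all $k>n$, so $u=w^n$ there. In particular, $u=w=y$ on $K$. By \eqref{eq:small}, the complement of $\bigcup_nK_n$ is $\mu$-null. Therefore
\[
\int_{K^c}h^+(u)\,d\mu=\sum_{n=0}^\infty\int_{K_{n+1}\setminus K_n}h^+(w^n)\,d\mu\le\int_{K^c}h^+(w)\,d\mu+\sum_{n=1}^\infty2^{-n}\eta.
\]
Since $h^+(u)=h^+(w)$ on $K$, we also get $u\in C_h(S)$.
\end{proof}

A function $w$, continuous or not, {\em vanishes at infinity} if, for each $\epsilon>0$, we have $|w|<\epsilon$ outside a compact set.

\begin{theorem}\label{thm:sel}
Let $S$ be a closed convex-valued mapping that has an $h$-selection vanishing at infinity. The following are equivalent:
\begin{enumerate}
\item[(a)] $S$ is $h$-isc,
\item[(b)] $S$ is isc and $C(S)=\cl C_h(S)$,
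\item[(c)] $S_t=\cl\{y_t\mid y\in C_h(S)\}$ for every $t$.
\end{enumerate}
Suppose that they hold. Let $\nu$ be a finite regular Borel measure with $\mu\ll\nu$, and let $w$ be a $\nu$-measurable selection of $S$ with $h(w)<\infty$ $\mu$-a.e. Then, for every $\eta>0$, there are a compact $K\subseteq T$ and $u\in C_h(S)$ such that $u=w$ on $K$ and
\begin{equation}\label{eq:lusin}
\int_{K^c}(1+|u|)\,d\nu+\int_{K^c}h^+(u)\,d\mu\le\eta.
\end{equation}
\end{theorem}

\begin{proof}
Pass to the one-point compactification $T\cup\{\infty\}$, where $\infty$ is isolated if $T$ is compact. Put $S_\infty:=\{0\}$ and $h_\infty:=0$, and give $\infty$ measure zero. This does not change $C(S)$, $C_h(S)$ or the sets $S'_t$ for $t\in T$. The given $h$-selection shows that $0\in S'_\infty$, so the extended mapping is isc, or $h$-isc, exactly when $S$ is. We may thus apply Michael's theorem and Lemmas~\ref{lem:seg} and~\ref{lem:key}.

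Under (a), $S$ is isc. Given $y\in C(S)$ and $r>0$, Lemma~\ref{lem:seg} and then Lemma~\ref{lem:key} with $K=\emptyset$ yield $u\in C_h(S)$ with $\|u-y\|\le2r$. This proves (b). Under (b), Michael's theorem gives an element of $C(S)$ through any point of $\gph S$, so (c) follows. Finally, (c) implies (a), because the elements of $C_h(S)$ are selections of the closed-valued mapping $S'$.

For the last claim, fix $\bar y\in C_h(S)$. The measure $\bar\nu:=(3+\|\bar y\|)\nu+h^+(\bar y)\mu$ is finite, regular and equivalent to $\nu$. The $\nu$-measurable sets
\[
A_k:=\{t\in T\mid h_t(w_t)\le k\rho_t\text{ or }h_t(w_t)=+\infty\}
\]
increase to $T$, and $h^+(w)$ is $\mu$-integrable over each of them. By Lusin's theorem, some $A_k$ contains a compact $K$ such that $w|_K$ is continuous and $\bar\nu(K^c)\le\eta/3$. Extend $w|_K$ to $z\in C(S)$, let $m$ be given by Lemma~\ref{lem:seg} for $\bar y$, $z$ and $\epsilon=1$, and choose an open $U\supseteq K$ with
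\[
\int_{U\setminus K}m\,d\mu+\|z\|\nu(U\setminus K)\le\eta/3.
\]
Let $y:=(1-\alpha)\bar y+\alpha z$, where $\alpha$ is continuous, $[0,1]$-valued, $1$ on $K$ and $0$ off $U$. Consider the $h$-selection that equals $w$ on $K$, the function from Lemma~\ref{lem:seg} on $U\setminus K$, and $\bar y$ off $U$. We apply Lemma~\ref{lem:key} to it and to $y$, with $r=1$ and with $\eta/3$ in place of $\eta$. This gives $u\in C_h(S)$ such that $u=w$ on $K$, $|u|\le2+\|\bar y\|+\|z\|1_U$ and
\[
\int_{K^c}h^+(u)\,d\mu\le\int_{U\setminus K}m\,d\mu+\int_{K^c}h^+(\bar y)\,d\mu+\eta/3.
\]
These estimates add up to \eqref{eq:lusin}.
\end{proof}

\section{Conjugates of nonconvex integral functionals}\label{sec:main}

For an extended real-valued function $g$ on a normed space, convex or not, we put $g^*(v):=\sup_x\{\langle x,v\rangle-g(x)\}$. When $g(x)$ is finite, $\partial g(x)$ is the set of those $v$ for which the supremum is attained at $x$. The support function and the normal cone of a set $A$ are $\sigma_A:=\delta_A^*$ and $N_A:=\partial\delta_A$. If $g^*(\bar v)$ is finite, then
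\begin{equation}\label{eq:rec}
\lim_{r\to\infty}\frac{g^*(\bar v+rv)}r=\sigma_{\dom g}(v),
\end{equation}
because $\langle x,\bar v+rv\rangle-g(x)\le g^*(\bar v+rv)\le g^*(\bar v)+r\sigma_{\dom g}(v)$ for all $x\in\dom g$.

Let $\theta\in M$ and let $\nu$ be a $\sigma$-finite Borel measure with $|\theta|\ll\nu$. Since $X$ is separable, there is an a.e.\ unique weak$^*$ Borel function $d\theta/d\nu:T\to X^*$ such that $\langle y,\theta\rangle=\int\langle y,d\theta/d\nu\rangle\,d\nu$ for $y\in C$ and $|d\theta/d\nu|=d|\theta|/d\nu$; see \cite{din67}. Let $\theta=\theta^a+\theta^s$ be the Lebesgue decomposition with respect to $\mu$. For a mapping $S$ with $\gph S\in\B(T)\otimes\B(X)$, we define
\[
J_{h,S}(\theta):=\int(h+\delta_S)^*(d\theta^a/d\mu)\,d\mu+\int\sigma_S(d\theta^s/d|\theta^s|)\,d|\theta^s|.
\]
By the measurable selection theorem, both integrands are measurable for the respective completed measures. The functional in \eqref{eq:roc} is $J_{h^*}:=J_{h,\dom h}$, that is,
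\[
J_{h^*}(\theta)=\int h^*(d\theta^a/d\mu)\,d\mu+\int\sigma_D(d\theta^s/d|\theta^s|)\,d|\theta^s|.
\]
This agrees with the usual definition, since, by \eqref{eq:rec}, $\sigma_{D_t}$ is the recession function of $h^*_t$ whenever $h^*_t$ is proper.

We first allow an arbitrary closed-valued constraint $S$, and write
\[
F:=I_h+\delta_{C(S)},\qquad\Gamma_t:=\cl\{y_t\mid y\in C_h(S)\}.
\]
For convex normal integrands on $\reals^d$, the conjugate formula in the next theorem is essentially that of \cite{bv88}.

\begin{theorem}\label{thm:conj}
Let $S$ be closed-valued with $C_h(S)\neq\emptyset$. Then $\cl C_h(S)$ is convex if and only if $\Gamma$ is convex-valued. In this case $\Gamma$ is $h$-isc, $\cl C_h(S)=C(\Gamma)$ and
\[
F^*=J_{h,\Gamma}.
\]
If, moreover, $F(y)$ is finite, then $\partial F(y)$ consists of the $\theta\in M$ with
\[
d\theta^a/d\mu\in\partial(h+\delta_\Gamma)(y)\ \ \mu\text{-a.e.},\qquad d\theta^s/d|\theta^s|\in N_\Gamma(y)\ \ |\theta^s|\text{-a.e.}
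\]
\end{theorem}

\begin{proof}
If $\cl C_h(S)$ is convex, then so is $\Gamma_t$, which is the closure of its image under evaluation at $t$. Assume that $\Gamma$ is convex-valued. Since $C_h(\Gamma)=C_h(S)$, the mapping $\Gamma$ satisfies (c) of Theorem~\ref{thm:sel}. Hence $\Gamma=\Gamma'$, and $\cl C_h(S)$ equals the convex set $C(\Gamma)$. By Lemma~\ref{lem:der}, $\gph\Gamma\in\B(T)\otimes\B(X)$.

Fix $\theta\in M$ and put $\nu:=\rho\mu+|\theta|$. Choose versions $\xi:=d\theta/d\nu$ and $\kappa:=d\mu/d\nu$ with $|\xi|\le1$ and $\kappa$ Borel, finite and nonnegative. With $0\cdot\infty:=0$, define
\[
f_t(x):=\langle x,\xi_t\rangle-\kappa_th_t(x),\qquad\phi_t:=\sup_{x\in\Gamma_t}f_t(x).
\]
The function $\phi$ is $\nu$-measurable. For $y\in C_h(S)$, we have
\[
\phi\ge f(y)\ge-\|y\|-\kappa h^+(y),\qquad\int f(y)\,d\nu=\langle y,\theta\rangle-I_h(y).
\]
In particular, the negative part of $\phi$ is $\nu$-integrable. The measures $\theta^a$ and $\theta^s$ are the restrictions of $\theta$ to $\{\kappa>0\}$ and $\{\kappa=0\}$, and $d\theta^a/d\mu=\xi/\kappa$. By positive homogeneity of support functions, $J_{h,\Gamma}(\theta)=\int\phi\,d\nu$. Thus $F^*(\theta)\le J_{h,\Gamma}(\theta)$.

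For the opposite inequality, let $\psi^k:=\min\{\phi,k\}-1/k\in L^1(\nu)$. The measurable selection theorem gives a $\nu$-measurable selection $w$ of $\Gamma$ with $f(w)\ge\psi^k$. Since $\psi^k>-\infty$ and $\kappa>0$ hold $\mu$-a.e., so does $h(w)<\infty$. Given $\eta>0$, take $u$ and $K$ from Theorem~\ref{thm:sel} applied to $\Gamma$. Then $\nu(K^c)\le\eta$ and
\[
F^*(\theta)\ge\int f(u)\,d\nu\ge\int_K\psi^k\,d\nu-\int_{K^c}|u|\,d\nu-\int_{K^c}h^+(u)\,d\mu\ge\int_K\psi^k\,d\nu-\eta.
\]
Letting $\eta\to0$ and then $k\to\infty$, we get $F^*(\theta)\ge\int\phi\,d\nu$ by monotone convergence.

If $F(y)$ is finite, then $f(y)\in L^1(\nu)$, and $\theta\in\partial F(y)$ means that $\int f(y)\,d\nu=\int\phi\,d\nu$. This holds if and only if $f(y)=\phi$ $\nu$-a.e. On $\{\kappa>0\}$ and $\{\kappa=0\}$, this equality amounts to the two stated inclusions.
\end{proof}

Necessity is obtained, as in \cite{per17}, by comparing recession functions at Dirac measures.

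\begin{lemma}\label{lem:nec}
Let $S$ be closed-valued. If $F^*=J_{h^*}$ and this function is finite somewhere, then $\cl\co\Gamma_t=\cl\co D_t$ for every $t$.
\end{lemma}

\begin{proof}
Let $J_{h^*}(\bar\theta)$ be finite. Both integrals in its definition are then finite, so we may assume that $\bar\theta^s=0$. Let $\bar\xi:=d\bar\theta/d\mu$. Fix $t\in T$ and $\zeta\in X^*\setminus\{0\}$, and put $\theta^r:=\bar\theta+r\zeta e_t$ for $r>0$, where $e_t$ is the Dirac measure at $t$. By \eqref{eq:rec}, $F^*(\theta^r)/r\to\sigma_{\Gamma_t}(\zeta)$.

Let $a:=\mu(\{t\})$. If $a=0$, then $J_{h^*}(\theta^r)=J_{h^*}(\bar\theta)+r\sigma_{D_t}(\zeta)$. If $a>0$, then $h_t^*(\bar\xi_t)$ is finite and
\[
J_{h^*}(\theta^r)=J_{h^*}(\bar\theta)+a\,[h^*_t(\bar\xi_t+r\zeta/a)-h^*_t(\bar\xi_t)].
\]
In both cases $J_{h^*}(\theta^r)/r\to\sigma_{D_t}(\zeta)$, in the second one by \eqref{eq:rec}. Hence $\Gamma_t$ and $D_t$ have the same support function.
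\end{proof}

We come to the main theorem. For an open ball $B\subset X$, let
\[
h^B_t:=\inf_{x\in B}h^+_t(x).
\]
The two standing assumptions below hold, in particular, when $I_h+\delta_{C(D)}$ and $J_{h^*}$ are proper. Thus \cite[Theorem~5]{per17} is contained in the equivalence of 1 and 2 for convex lower semicontinuous $h_t$.

\begin{theorem}\label{thm:main}
Let $h$ be an integrand such that $D$ has an $h$-selection vanishing at infinity and $J_{h^*}$ is finite somewhere. The following are equivalent:
\begin{enumerate}
\item $(I_h+\delta_{C(D)})^*=J_{h^*}$ and $\cl(\dom I_h\cap C(D))$ is convex,
\item $D$ is convex-valued and isc, and $C(D)=\cl(\dom I_h\cap C(D))$,
\item $D$ is convex-valued and, for every open ball $B$, the set $\{t\mid h^B_t<\infty\}$ is open and $h^B$ is locally integrable on it.
\end{enumerate}
Under these conditions, the subgradients of $I_h+\delta_{C(D)}$ at a point $y$ where it is finite are the $\theta\in M$ with
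\[
d\theta^a/d\mu\in\partial h(y)\ \ \mu\text{-a.e.},\qquad d\theta^s/d|\theta^s|\in N_D(y)\ \ |\theta^s|\text{-a.e.}
\]
If every $h_t$ is convex and lower semicontinuous, then the convexity requirements in 1--3 hold automatically, and 1 means that $I_h+\delta_{C(D)}$ and $J_{h^*}$ are mutually conjugate.
\end{theorem}

\begin{proof}
We take $S=D$ and show that each condition is equivalent to
\begin{equation}\label{eq:gd}
D\text{ is convex-valued and }\Gamma=D.
\end{equation}
Under 1, the sets $\Gamma_t$ are closed and convex, so Lemma~\ref{lem:nec} gives $D_t\subseteq\cl\co D_t=\Gamma_t\subseteq D_t$. Conversely, \eqref{eq:gd} implies both 1 and the subdifferential formula, by Theorem~\ref{thm:conj}. Condition 2 is equivalent to \eqref{eq:gd} by Theorem~\ref{thm:sel}.

To treat 3, note that $h^B$ is measurable, $D^{-1}(B)=\{h^B<\infty\}$ and $\inf_{D_t\cap B}h^+_t=h^B_t$. The graph of $D$ is the intersection of the sets $(D^{-1}(B)\times X)\cup(T\times B^c)$ over a countable base of open balls, so it belongs to $\F\otimes\B(X)$. By Lemma~\ref{lem:der}, the condition on the functions $h^B$ therefore says exactly that $D$ is $h$-isc. Theorem~\ref{thm:sel} now shows that 3 is equivalent to \eqref{eq:gd}.

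Finally, let every $h_t$ be convex and lower semicontinuous. Then $F$ and the sets $D_t$ are convex. With $\bar\xi$ as in the proof of Lemma~\ref{lem:nec}, we have $h(y)\ge\langle y,\bar\xi\rangle-h^*(\bar\xi)$, where $|\bar\xi|$ and $h^*(\bar\xi)$ are integrable. So $F>-\infty$, and $F$ is lower semicontinuous by Fatou's lemma. Thus $F=F^{**}$.
\end{proof}

\begin{remark}\label{rem:proper}
Finiteness of $J_{h^*}$ is not used in passing from 3 to 2 and 1. If $T$ is compact and the sets $D_t$ are nonempty, then 3 also yields an $h$-selection of $D$, by patching finitely many local ones. In this case the existence of a continuous selection of $D$ with $I_h<\infty$ follows from 3 alone.
\end{remark}

The unconstrained version, \cite[Corollary~6]{per17}, extends in the same way.

\begin{corollary}\label{cor:main}
Let $\dom I_h\neq\emptyset$, let $J_{h^*}$ be finite somewhere and let $D$ be convex-valued. Then $D$ is isc and $C(D)=\cl\dom I_h$ if and only if $I_h^*=J_{h^*}$ and $\cl\dom I_h$ is convex.
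\end{corollary}

\begin{proof}
Under the first pair of conditions, $I_h=I_h+\delta_{C(D)}$, and Theorem~\ref{thm:main} applies. Under the second pair, Lemma~\ref{lem:nec} with $S\equiv X$ gives $\Gamma=D$, and Theorem~\ref{thm:conj} applies.
\end{proof}

\begin{example}
Let $T$ be compact, and suppose that $t\mapsto h^+_t(x)$ is finite and integrable for a dense set of $x\in X$. Then $D\equiv X$ and condition 3 holds. By Remark~\ref{rem:proper}, $\dom I_h$ is dense in $C$, and $I_h^*(\theta)$ equals $\int h^*(d\theta/d\mu)\,d\mu$ if $\theta^s=0$ and $+\infty$ otherwise. The same holds for $h_t=\delta_{b_t+\mathbb Q^d}$ with any Borel $b:T\to\reals^d$, since then $h^B=0$. Already for $d=1$, $b=0$ and the Lebesgue measure on $[0,1]$, the set $\dom I_h$ is not stable under continuous partitions of unity: it contains the constants $0$ and $1$, but not $t\mapsto t$.
\end{example}

The next example shows that none of the convexity requirements in Theorem~\ref{thm:main} can be deleted. In particular, the theorem does not characterize \eqref{eq:roc} when the closure of the domain is nonconvex.

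\begin{example}
Let $T=[0,1]$ with the Lebesgue measure and let $X=\reals$. For $h_t=\delta_{\{0,1\}}$, everything in 2 and 3 holds except the convexity of $D_t$. Formula \eqref{eq:roc} fails, since its left side is $\max\{\theta(T),0\}$ and its right side is $\theta^+(T)$.

Now let $h_t(x)=x(1-x)/t+\delta_{[0,1]}(x)$ for $t>0$ and $h_0=\delta_{[0,1]}$. Again $J_{h^*}(\theta)=\theta^+(T)$. Given disjoint compact sets $K_0$ and $K_1$ whose union contains $0$, there are $y\in C(D)$ with $y=i$ on $K_i$ and $I_h(y)$ arbitrarily small: let $y$ take values in $\{0,1\}$ outside finitely many short intervals at a fixed positive distance from $0$. Approximating a Hahn decomposition of $\theta$ by such sets, we get \eqref{eq:roc}. However, 2 fails, since $y_0\in\{0,1\}$ for every $y\in\dom I_h$.
\end{example}

\section{The closure of the domain}\label{sec:dom}

When the conditions of Theorem~\ref{thm:main} fail, Theorem~\ref{thm:conj} is of use only if one knows $\Gamma$. We now compute $\Gamma$ from $h$ and $S$. In this section, $X=\reals^d$ with the Euclidean norm, and we assume that there are $c>0$ and a real-valued $m\in L^1$ such that
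\begin{equation}\label{eq:q}
h^+_t((1-\lambda)x+\lambda x')\le c\,(h_t^+(x)+h^+_t(x'))+m_t
\end{equation}
for all $t$, $x$, $x'$ and $\lambda\in[0,1]$. This holds for every convex or quasiconvex integrand.

Let $S$ be closed convex-valued, and define
\[
S^{(0)}:=S,\qquad S^{(k+1)}:=(S^{(k)})'.
\]
By \eqref{eq:q}, a convex combination of two $h$-selections of $S$, with measurable weights, is again an $h$-selection. Hence the $S^{(k)}$ form a decreasing sequence of closed convex-valued mappings. Their values on an open set depend only on the values of $S$ on that set. If $\gph S\in\F\otimes\B(X)$, as for $S=D$ and $S\equiv\reals^d$, then Lemma~\ref{lem:der} describes every step explicitly.

Iterated inner limits were studied by Brown \cite{bro89}, and a similar iteration was used by Glaeser \cite{gla58} for Whitney's extension problem. Brown proved that $d$ iterations decide whether a convex-valued mapping into $\reals^d$ has a continuous selection. For $h=0$, the next lemma is, up to measurability, his stabilization result. What we add is the control of the integral through the induction on the dimension.

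\begin{lemma}\label{lem:stab}
Let $S$ be closed convex-valued, and suppose that its values on an open set $O$ lie in an affine subspace $A$ of dimension $k$. If $S^{(k)}$ has an $h$-selection on $O$, then $S^{(k+1)}=S^{(k)}$ on $O$.
\end{lemma}

\begin{proof}
For $k=0$, the $h$-selection is constant and the claim is immediate. Let $k\ge1$ and assume the claim for $k-1$. Let $w$ be an $h$-selection of $S^{(k)}$ on $O$, and fix $t\in O$, $x\in S^{(k)}_t$ and $\epsilon>0$. On an open neighborhood $O_1\subseteq O$ of $t$, there is an $h$-selection $v$ of $S^{(k-1)}$ with $|v-x|<\epsilon$. For $s\in O_1$, put
\[
\lambda_s:=\max\{\lambda\in[0,1]\mid|(1-\lambda)v_s+\lambda w_s-x|\le2\epsilon\}
\]
and $u_s:=(1-\lambda_s)v_s+\lambda_sw_s$. Then $u$ is an $h$-selection of $S^{(k-1)}$ on $O_1$ with $|u-x|\le2\epsilon$. We show that $u_s\in S^{(k)}_s$ for every $s\in O_1$. As $\epsilon$ is arbitrary, this gives $x\in S^{(k+1)}_t$.

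Fix $s\in O_1$. If $\lambda_s=1$, then $u_s=w_s\in S_s^{(k)}$. Otherwise $0<\lambda_s<1$ and $|u_s-x|=2\epsilon$. Let
\[
\ell(z):=(z-u_s)\cdot(u_s-x),\qquad H:=\{\ell=0\}.
\]
We have $\ell(v)\le-2\epsilon^2$ on $O_1$ and $\ell(u_s)=0$, so $\ell(w_s)>0$. Since $w_s\in(S^{(k-1)})'_s$, there are an open neighborhood $O_2\subseteq O_1$ of $s$ and a bounded $h$-selection $v^+$ of $S^{(k-1)}$ on $O_2$ with $\ell(v^+)\ge\ell(w_s)/2$. Both $v$ and $v^+$ are $h$-selections on $O_2$ of each of $S^{(0)},\dots,S^{(k-1)}$. Applying Lemma~\ref{lem:slice} of the appendix to these mappings in turn, we get
\[
(S\cap H)^{(j)}=S^{(j)}\cap H\quad\text{on }O_2,\qquad j=0,\dots,k.
\]
The same lemma shows that $S^{(k-1)}\cap H$ has an $h$-selection on $O_2$. Since $\ell$ takes both signs on $A$, the space $A\cap H$ has dimension $k-1$. The induction hypothesis, applied to $S\cap H$ on $O_2$, gives $S^{(k)}_s\cap H=S^{(k-1)}_s\cap H$. The right side contains $u_s$.
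\end{proof}

\begin{theorem}\label{thm:d}
Assume \eqref{eq:q} and let $S$ be a closed convex-valued mapping into $\reals^d$. Then $\dom I_h\cap C(S)$ is nonempty if and only if $S^{(d)}$ has an $h$-selection vanishing at infinity. In this case $\Gamma=S^{(d)}$,
\[
\cl(\dom I_h\cap C(S))=C(S^{(d)})\quad\text{and}\quad(I_h+\delta_{C(S)})^*=J_{h,S^{(d)}}.
\]
\end{theorem}

\begin{proof}
By induction, $C_h(S)=C_h(S^{(k)})$ for every $k$, which gives the necessity. If $S^{(d)}$ has an $h$-selection vanishing at infinity, then $S^{(d)}$ is $h$-isc by Lemma~\ref{lem:stab}. Theorem~\ref{thm:sel} then gives $C_h(S)\neq\emptyset$ and $\Gamma=S^{(d)}$. The two formulas follow from Theorem~\ref{thm:conj}.
\end{proof}

In particular, the conditions of Corollary~\ref{cor:main} can be expressed through $h$ alone. Let $R$ be the constant mapping $R_t=\reals^d$. When $h$ is the indicator of a mapping, $R'$ is the $\mu$-inner limit of that mapping, introduced in \cite{per14}. That limit is used in \cite[Theorem~3]{per14} to characterize the equality $I_h^*=J_{h^*}$ when the sets $D_t$ have interior points and further integrability assumptions hold. The following needs neither restriction.

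\begin{corollary}
Assume \eqref{eq:q}, let $\dom I_h\neq\emptyset$ and let $J_{h^*}$ be finite somewhere. Then $I_h^*=J_{h^*}$ if and only if $R^{(d)}=D$.
\end{corollary}

\begin{proof}
For $S=R$, Theorem~\ref{thm:d} gives $\Gamma=R^{(d)}$ and $I_h^*=J_{h,R^{(d)}}$, which proves the sufficiency. The necessity follows from Lemma~\ref{lem:nec}, since $D$ is convex-valued by \eqref{eq:q}.
\end{proof}

The number $d$ in Theorem~\ref{thm:d} cannot be lowered, even for finite quadratic integrands on an interval and without constraints.

\begin{example}
Let $T=[0,1]$ with the Lebesgue measure, and identify $\reals^d$ with the polynomials of degree less than $d$. Let $Z_1:=\{1\}$. Let $Z_{k+1}$ consist of $1$ and of the images of $Z_k$ under the increasing affine maps of $(0,1]$ onto $(1-2^{-n},1-2^{-n-1}]$, $n\ge0$. The set $Z:=Z_d\subset(0,1]$ is compact and countable, and none of its points is a limit of $Z$ from the right. Let $\rk(t)$ be the Cantor--Bendixson rank of $t\in Z$. It is $0$ at isolated points, and its maximum is $\rk(1)=d-1$. If $\rk(t)\ge1$, then $\rk(s)\le\rk(t)-1$ for all $s\in Z\setminus\{t\}$ near $t$, with equality along a sequence tending to $t$.

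Take summable numbers $c_z>0$, $z\in Z$, and put $a_t:=\sum_{z\in Z,\,z<t}c_z$. Define
\[
h_t(p):=\frac{p(a_t)^2}{\dist(t,Z)}\quad\text{for }t\notin Z,\qquad h_t:=0\quad\text{for }t\in Z.
\]
Then $D\equiv\reals^d$ and $0\in\dom I_h$. Near a point $t\notin Z$, all constants are $h$-selections, so $D^{(j)}_t=\reals^d$ for all $j$. We claim that, for $t\in Z$ and $j\ge1$, the set $D^{(j)}_t$ consists of the polynomials in $\reals^d$ that are divisible by
\[
q^j_t(\tau):=(\tau-a_t)^{\min\{j,\,\rk(t)+1\}}(\tau-a_t-c_t),
\]
where the last factor is omitted for $t=1$.

The roots of $q^1_t$ are the one-sided limits of $a$ at $t$. Since $1/\dist(\cdot,Z)$ is not integrable on either side of $t$, every $p\in D'_t$ vanishes at these roots. Conversely, if $p$ vanishes there, then $w_s:=p-p(a_s)$ satisfies $h(w)=0$ and $w_s\to p=w_t$ as $s\to t$. This proves the claim for $j=1$.

Assume the claim for $j$, and let $p\in D^{(j)}_t$. Using the same $w$ off the countable set $Z$, we see that $p\in D^{(j+1)}_t$ if and only if $\dist(p,D^{(j)}_s)\to0$ as $s\uparrow t$ in $Z$. If $\rk(t)=0$, this condition is void and $q^{j+1}_t=q^j_t$. Otherwise, all roots of $q^j_s$ tend to $a_t$. For $s<t$ near $t$, the degree of $q_s^j$ is at most $n:=\min\{j+1,\rk(t)+1\}$, with equality along a sequence. The remainder on division by a monic polynomial of a fixed degree is continuous in both the dividend and the divisor. So the condition holds exactly when $(\tau-a_t)^n$ divides $p$, and the claim follows.

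In particular, $\dim D^{(j)}_1=d-j$ for $j=0,\dots,d$. By Theorem~\ref{thm:d}, $I_h^*$ vanishes at every measure concentrated at $1$. For $j<d$, the functional $J_{h,D^{(j)}}$ is infinite at some of these measures.
\end{example}

\section{Appendix}

The lemma below shows that derivation commutes with intersection by a hyperplane, provided that there are $h$-selections on both sides of the hyperplane.

\begin{lemma}\label{lem:slice}
Assume \eqref{eq:q}. Let $S$ be convex-valued, let $\ell$ be an affine function on $\reals^d$ and let $H:=\{\ell=0\}$. Suppose that $S$ has bounded $h$-selections $v^-$ and $v^+$ on an open set $O$ with $\ell(v^-)\le-\gamma$ and $\ell(v^+)\ge\gamma$ for some $\gamma>0$. Then $S\cap H$ has an $h$-selection on $O$, and $(S\cap H)'=S'\cap H$ on $O$.
\end{lemma}

\begin{proof}
Let $w$ be an $h$-selection of $S$ on an open subset of $O$. Put $v:=v^-$ where $\ell(w)\ge0$ and $v:=v^+$ elsewhere, and define
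\[
\hat w:=w+\frac{|\ell(w)|}{|\ell(w)|+|\ell(v)|}\,(v-w).
\]
Then $\ell(\hat w)=0$, so $\hat w$ is an $h$-selection of $S\cap H$ by \eqref{eq:q}. The choice $w=v^+$ gives the first claim.

We also have $|\hat w-w|\le|\ell(w)|\,|v-w|/\gamma$. Let $t\in O$ and $x\in S'_t\cap H$, and choose $w$ near $t$ with $|w-x|<\epsilon\le1$. Since $\ell(x)=0$ and $v^\pm$ are bounded, $|\hat w-x|\le L\epsilon$ for a constant $L$ that does not depend on $\epsilon$. Thus $x\in(S\cap H)'_t$. The opposite inclusion holds because derivation is monotone and $H$ is closed.
\end{proof}

\end{document}
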